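# Standard Normal Approximation at Rate Nearly 1/n for Two-Timescale Gradient TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how the matrix of the fast update in gradient temporal difference (GTD) learning should be chosen when the aim is Gaussian approximation. This matrix does not affect the solution. We show that matching it to the noise covariance makes the normalized last iterate asymptotically *standard* normal, whatever the problem and the ratio of the step sizes. We then give a recursion that implements this choice and also cancels skewness, at the cost of GTD(0) and without added randomness. For bounded independent observations, its last iterate is within $O(\log^2 n/n)$ of $\mathcal N(\theta^\star,\beta\mathrm I)$ in convex distance, where $\beta\asymp\log n/n$ is the slow step size. The observations may be discrete and need not be identically distributed. The rate is exact up to logarithms, whereas GTD(0) with separated timescales cannot in general beat $n^{-1/2}$. After subsampling, the result extends to Markov noise. It yields confidence balls with nearly parametric radius and coverage error nearly $1/n$, without covariance estimation or bootstrap.

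## 1 Introduction

Gradient temporal difference methods (Sutton, Szepesvári and Maei 2008; Sutton et al. 2009) are the standard examples of linear two-timescale stochastic approximation (TTSA). They solve a system $A\theta^\star=b$ from noisy observations $\mathbf A_k=\mathbf A(X_k)\in\mathbb R^{d_w\times d_\theta}$ and $\mathbf b_k=\mathbf b(X_k)\in\mathbb R^{d_w}$ by the recurrence

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\mathbf A_{k+1}^\top w_k,\\
w_{k+1}&=w_k+\gamma_k(\mathbf b_{k+1}-\mathbf A_{k+1}\theta_k-\mathbf G_{k+1}w_k).
\end{aligned}\tag{1}
$$

Butyrin et al. (2025) studied the accuracy of Gaussian approximation (GAR) for linear TTSA in convex distance. They report rates up to $n^{-1/4}$ for martingale noise and $n^{-1/6}$ for Markov noise. Their bound for the last iterate needs well-separated step sizes, while their bound for the Polyak–Ruppert average is best without separation. In both cases the covariance of the approximating law is unknown to the learner.

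The *fast matrix* $G=\mathbb E\mathbf G_k$, denoted $A_{22}$ in that paper, is there part of the problem. In (1), however, it is a free parameter, because $(\theta^\star,0)$ is an equilibrium for every $G$. GTD(0) uses the identity and GTD2 uses the second moment of the features. So we may ask: *which fast matrix is best for Gaussian approximation, and is timescale separation still needed once it is chosen well?*

Our answer is to take half the covariance of the noise $\varepsilon_k=\mathbf b_k-\mathbf A_k\theta^\star$. This covariance need not be estimated or stored. Fix the horizon $n$, let $v_k$ be the projection of $w_k$ onto the centered ball of radius $r_n=1/\log n$, and set

$$
g_k=\mathbf b_{k+1}-\mathbf A_{k+1}\theta_k,\qquad \zeta_k=g_k^\top v_k .
$$

We study the following recurrence, which we call *balanced GTD*:

$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\beta_k\mathbf A_{k+1}^\top\big(w_k-\zeta_kv_k+\gamma_kg_k\big),\\
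w_{k+1}&=w_k+\gamma_k\Big\{\Big(1-\frac{\zeta_k}{2}+\frac{\zeta_k^2-\gamma_k\|g_k\|^2}{3}\Big)g_k-(w_k-v_k)\Big\}.
\end{aligned}\tag{2}
$$

Away from the solution, (2) is a small perturbation of GTD(0). Near the solution $v_k=w_k$, and (2) is a perturbation of (1) with $\mathbf G_k=\varepsilon_k\varepsilon_k^\top/2$. The remaining terms cancel skewness. Our contributions are as follows.

- For independent observations and constant step sizes with any fixed ratio, we approximate $\beta^{-1/2}(\theta_n-\theta^\star)$ by $\mathcal N(0,\mathrm I)$ at a rate up to $\log^2n/n$. Polynomially decreasing steps give a rate up to $\log n/\sqrt n$. No Cramér condition is needed, and the noise covariance may change at every step.
- We show that the constant-step rate is exact up to logarithms. We also show that no separated step sizes take GTD(0) below $n^{-1/2}$ on a skewed problem.
- We prove that the average of the same run is asymptotically efficient, and we extend the last-iterate bound to subsampled Markov chains.

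**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $d=d_\theta+d_w$, and $\nu=\mathcal N(0,\mathrm I_d)$. The distances $\mathsf d_{\rm tv}$ and $\rho^{\rm Conv}$ are the largest differences of probabilities over Borel sets and over convex Borel sets. We put

$$
\tilde\theta_k=\theta_k-\theta^\star,\qquad u_k=(\tilde\theta_k,w_k),\qquad z_k=(\beta_k^{-1/2}\tilde\theta_k,\ \gamma_k^{-1/2}w_k).
$$

**Related works.** Central limit theorems for TTSA are due to Konda and Tsitsiklis (2004), Mokkadem and Pelletier (2006), and Hu, Doshi and Eun (2024). Rates were obtained by Kong et al. (2025) and Butyrin et al. (2025). For one timescale, recent bounds include Haque et al. (2026), Zhang and Xie (2026), and Cai, Qin and Zhang (2026). Butyrin et al. (2026) reach $n^{-1/2}$ in convex distance for averaged linear recursions with i.i.d. noise, and prove a matching lower bound. We know of no earlier stochastic approximation algorithm with a faster proven rate under general bounded noise.

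Several ingredients of (2) have precedents. Stochastic gradient samplers match friction to noise (Chen, Fox and Guestrin 2014; Shang et al. 2015). The stationary covariance of SGD is asymptotically isotropic when the Hessian happens to equal the noise covariance (Mandt, Hoffman and Blei 2017). Weighting by $g_kg_k^\top$ and the term $-\zeta_kv_k$ have counterparts in continuously updated GMM (Hansen, Heaton and Yaron 1996; Newey and Smith 2004). The cubic term is a correction of Cornish–Fisher type. Numerical schemes for diffusions are often modified to preserve a target law to higher order (Abdulle, Vilmart and Zygalakis 2014). Finally, Klartag and Sodin (2012) showed that suitably weighted sums of discrete variables can be within $O(1/n)$ of a normal law.

## 2 Gaussian approximation through approximate invariance

The usual route to GAR splits the error into a linear statistic and a remainder, and applies a Berry–Esseen theorem to the former. That route stops at $n^{-1/2}$. We instead compare the algorithm with a fictitious run started from the Gaussian law itself.

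**Proposition 1.** *Let $(z_k)$ be a Markov chain in $\mathbb R^d$ with kernels $K_k$. Let $(z_k')_{k\ge m}$ be a chain on the same probability space, with the same kernels and $z_m'\sim\nu$. Then for all $n>m$ and $t>0$,*

$$
\rho^{\rm Conv}(z_n,\nu)\le\sum_{k=m}^{n-1}\mathsf d_{\rm tv}(\nu K_k,\nu)+\mathbb P(\|z_n-z_n'\|>t)+\sqrt d\,t .
$$

*Proof.* Markov kernels do not increase total variation, so the sum bounds $\mathsf d_{\rm tv}(z_n',\nu)$. Let $S^t$ and $S^{-t}$ be the outer and inner parallel sets of a convex set $S$. On the event $\|z_n-z_n'\|\le t$ we have $z_n'\in S^{-t}\Rightarrow z_n\in S\Rightarrow z_n'\in S^t$. Both $\nu(S^t\setminus S)$ and $\nu(S\setminus S^{-t})$ are at most $\sqrt d\,t$; see Shao and Zhang (2022, eq. (4.3)). ∎

It therefore suffices to show that one step nearly preserves $\nu$ and that the recurrence forgets its starting point. The fictitious run supplies all the smoothness needed, which is why discrete data cause no difficulty.

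## 3 GAR for balanced GTD with independent noise

**Assumptions and definitions.** Write $A_k=\mathbb E\mathbf A_k$ and $\Gamma_k=\mathbb E[\varepsilon_k\varepsilon_k^\top]$. For i.i.d. observations we drop the index.

**A1.** The variables $X_k$ are independent, and $\mathbb E\varepsilon_k=0$ for all $k$.

**A2.** For some $L\ge1$, we have $\|\mathbf A_k\|\vee\|\varepsilon_k\|\le L$ for all $k$. The initial point is deterministic, with $\|\theta_0-\theta^\star\|\le L$ and $w_0=0$.

**A3.** There are $\mu>0$ and a matrix $B$ with $\|B\|\le1$ such that $\Gamma_k\succeq\mu\mathrm I$ and $p^\top B^\top A_kp\ge\mu\|p\|^2$ for all $k$ and $p\in\mathbb R^{d_\theta}$.

For i.i.d. observations, A3 says only that $\Gamma\succ0$ and that $A$ has full column rank: take $B=A/\|A\|$.

**A4.** The step sizes follow one of two schedules.

- **(C)** $\gamma_k=\gamma$ and $\beta_k=\beta=\kappa\gamma$, where $\kappa>0$ is arbitrary and $C_\star\log n/n\le\gamma\le n^{-1/2}$. The constant $C_\star=C_\star(L,\mu,\kappa)$ is given in Appendix C.
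- **(P)** $\beta_k=c_\beta(k+k_0)^{-b}$ and $\gamma_k=c_\gamma(k+k_0)^{-a}$, where $0<a\le b<1$, $b<2a$ and $(\log n)^{2/b}\le k_0\le n$. Here we put $\kappa=c_\beta/c_\gamma$.

The exponents in (P) include the range $1/2<a<b<1$ of Butyrin et al. (2025), whose offset $k_0$ also grows with $\log n$. We do not require $\kappa$ to be small. Below, constants $C$ and the threshold in "for $n$ large" depend only on $L,\mu,d,\kappa$ and, under (P), on $a,b,c_\gamma$.

### 3.1 Choice of the fast matrix

Consider the linear scheme (1) with i.i.d. observations and $\beta_k/\gamma_k=\kappa$. When it is stable, the limiting covariance $S$ of $z_k$ solves the Lyapunov equation

$$
(G_0+\sqrt\kappa J)S+S(G_0+\sqrt\kappa J)^\top=\Gamma_0,\qquad
J=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\tag{3}
$$

where $G_0=\operatorname{diag}(0,G)$ and $\Gamma_0=\operatorname{diag}(0,\Gamma)$. In general $S$ depends on $\kappa$. This is why separation is needed to approach the classical two-timescale limit, which corresponds to $\kappa\to0$.

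**Proposition 2.** *Let $\Gamma\succ0$ and let $-G$ be Hurwitz.*

*(i) If $G+G^\top=\Gamma$, then $S=\mathrm I$ solves (3) for every $A$ and every $\kappa$.*

*(ii) Let $d_\theta=d_w$. Suppose that for every invertible $A$, some matrix $S$ solves (3) for two different values of $\kappa$. Then $G+G^\top$ is a positive multiple of $\Gamma$.*

The next statement is the key property of (2). It holds for each individual observation.

**Proposition 3.** *Fix an observation with $\|\mathbf A\|\vee\|\varepsilon\|\le L$, and step sizes with $\beta\le\kappa\gamma$ and $\gamma^{1/4}\le r_n\le1$. Let $F$ be one step of (2) in the coordinates $(\beta^{-1/2}\tilde\theta,\gamma^{-1/2}w)$, and let $Z=(Z_\theta,Z_w)\sim\nu$. Then for every Borel set $S$,*

$$
\Big|\mathbb P(F(Z)\in S)-\mathbb E\big[(1+\sqrt\gamma\,\varepsilon^\top Z_w)\mathbf 1_S(Z)\big]\Big|\le C\gamma^2 .
$$

**Discussion.** Up to $O(\gamma^2)$, an observation multiplies the Gaussian density by a factor that is affine in $\varepsilon$ and does not involve $\mathbf A$. This factor averages to one under *every* law with $\mathbb E\varepsilon=0$. The covariance of the noise, its skewness and its correlation with $\mathbf A$ all drop out. Both propositions are proved in Appendix A.

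### 3.2 Stability bounds

Let $c=c(L,\mu,\kappa)>0$ be the constant of Lemma 1 in Appendix B, and put $P_{j:k}=\prod_{i=j}^{k-1}(1-c\beta_i)$.

**Proposition 4.** *Assume A1–A4 and let $n$ be large. Start (2) at a time $j<n$ from a deterministic point with $\beta_j\|z_j\|^2\le L^2$. Then, with probability at least $1-n^{-3}$,*

$$
\|z_k\|^2\le3P_{j:k}\|z_j\|^2+C(\gamma_k/\beta_k+\log n)\qquad\text{for all }j\le k\le n .
$$

**Proposition 5.** *Assume A1–A4 and let $n$ be large. Consider two runs of (2) driven by the same $X_{m+1},\dots,X_n$, with $(u_m,u_m')$ independent of these observations. Let $E$ be the event that $\|u_k\|\vee\|u_k'\|\le r_n$ for all $m\le k\le n$. Then*

$$
\mathbb E\big[\|z_n-z_n'\|^2\mathbf 1_E\big]\le C\beta_m^{-1}P_{m:n}.
$$

### 3.3 GAR for the last iterate

**Theorem 1.** *Assume A1–A4. Then, for $n$ large,*

$$
\rho^{\rm Conv}\Big(\Big(\frac{\theta_n-\theta^\star}{\sqrt{\beta_n}},\frac{w_n}{\sqrt{\gamma_n}}\Big),\mathcal N(0,\mathrm I_d)\Big)\le
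\begin{cases}
C\gamma\log n&\text{under (C)},\\[2pt]
C\,(n^{b-2a}+n^{b-1})\log n&\text{under (P)}.
\end{cases}
$$

**Proof sketch.** By Propositions 4 and 5, the recurrence forgets its starting point within $O(\beta_n^{-1}\log n)$ steps. By Proposition 3, each of these steps moves $\nu$ by $O(\gamma_n^2)$ in total variation. Under (P), the changing normalization adds $O(1/n)$ per step. Proposition 1 combines these estimates. The full proof is in Appendix C.

**Discussion.** The choice $\gamma=C_\star\log n/n$ gives the rate $\log^2n/n$. Under (P), the bound is best at $a=b=1/2$, where it is $\log n/\sqrt n$. Neither choice separates the timescales.

The schedule $\beta=\gamma=\log^2n/n$ requires no knowledge of the problem. Let $\chi^2_{1-\alpha}$ be the $(1-\alpha)$-quantile of the chi-squared law with $d_\theta$ degrees of freedom. Theorem 1 then gives

$$
\sup_{0<\alpha<1}\Big|\mathbb P\Big(\|\theta_n-\theta^\star\|^2\le\frac{\log^2n}{n}\chi^2_{1-\alpha}\Big)-(1-\alpha)\Big|\le\frac{C\log^3n}{n}.\tag{4}
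$$

The radius of this confidence ball is known before any data are seen. The price is a factor of order $\log n$ relative to an efficient confidence set. One could also make the covariance approximately known by adding $\mathcal N(0,\beta\mathrm I)$ noise to an efficient estimator. That leaves a relative covariance error of order $1/(n\beta)$, which is $1/\log^2n$ at the same radius.

### 3.4 Lower bounds

**Theorem 2.** *Let $d_\theta=d_w=1$, $\theta_0=\theta^\star$ and $w_0=0$, and let the observations be i.i.d.*

*(i) Let $\mathbf A_k\equiv1$ and let $\varepsilon_k=\pm1$ with equal probabilities. Under (C) with $\kappa=1$, balanced GTD satisfies, for some $c_1>0$ and $n$ large,*

$$
\rho^{\rm Conv}\big(\beta^{-1/2}\tilde\theta_n,\mathcal N(0,1)\big)\ge c_1\gamma/\log n .
$$

*(ii) Let $\mathbf A_k\equiv A\in(0,1]$, and let $\varepsilon_k$ be bounded and centered with $\mathbb E\varepsilon_k^3>0$. There is $c_2>0$ such that, for all $n$ and all deterministic steps with $0<4\beta_k\le\gamma_k\le1$, GTD(0) satisfies*

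$$
\inf_{\sigma>0}\rho^{\rm Conv}\big(\tilde\theta_n,\mathcal N(0,\sigma^2)\big)\ge c_2n^{-1/2}.
$$

**Discussion.** By (i), the constant-step bound of Theorem 1 is exact up to a factor $\log^2n$. By (ii), the gain cannot be obtained by tuning GTD(0) in the separated regime, even if the variance is fitted afterwards. The proofs are in Appendix D.

### 3.5 The Polyak–Ruppert average

The same run also provides an efficient point estimate.

**Theorem 3.** *Assume A1–A3 with i.i.d. observations, and (C) with $\gamma=\log^2n/n$. Let $\bar\theta_n$ be the average of $\theta_k$ over $n_1\le k<n$, where $n_1=\lceil n/\sqrt{\log n}\,\rceil$. Then*

$$
\sqrt n(\bar\theta_n-\theta^\star)\xrightarrow{d}\mathcal N\big(0,(A^\top\Gamma^{-1}A)^{-1}\big).
$$

For square $A$ this is the Polyak–Ruppert covariance $A^{-1}\Gamma A^{-\top}$. For $d_w>d_\theta$ it is the covariance of optimally weighted GMM (Hansen 1982), although (2) never forms a weighting matrix. The proof is in Appendix C.

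## 4 GAR for balanced GTD with Markov noise

**B1.** The sequence $(X_k)$ is a Markov chain with kernel $\mathrm P$, invariant law $\pi$ and arbitrary initial law, and $\sup_x\mathsf d_{\rm tv}(\mathrm P^k(x,\cdot),\pi)\le4^{-\lfloor k/t_{\rm mix}\rfloor}$. An i.i.d. sequence with law $\pi$ satisfies A1–A3.

We use the standard device of subsampling. Given an integer $1\le q\le\sqrt n$, put $N=\lfloor n/q\rfloor$. Run (2) on $X_q,X_{2q},\dots,X_{Nq}$ with horizon $N$ and $\beta=\gamma=\log^2N/N$.

**Theorem 4.** *Assume B1. For $n$ large, with $C$ independent of $q$ and $t_{\rm mix}$,*

$$
\rho^{\rm Conv}(z_N,\nu)\le\frac{Cq\log^3n}{n}+n\,4^{-\lfloor q/t_{\rm mix}\rfloor}.
$$

*Proof.* Replace the $N$ transitions $\mathrm P^q$ by independent draws from $\pi$, one at a time. Each replacement changes the joint law by at most $4^{-\lfloor q/t_{\rm mix}\rfloor}$ in total variation. Then apply Theorem 1 to the i.i.d. sequence. ∎

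**Discussion.** The choice $q=2t_{\rm mix}\lceil\log n\rceil$ gives the rate $t_{\rm mix}\log^4n/n$. If $t_{\rm mix}$ is unknown, $q=\lceil\log^2n\rceil$ gives $\log^5n/n$ once $\log n\ge2t_{\rm mix}$. Here $n$ counts all observations, including the discarded ones. Subsampling widens the ball in (4) by a factor of order $\sqrt q$.

## 5 Applications to policy evaluation

Consider a Markov decision process with discount factor $\lambda\in(0,1)$, rewards in $[0,1]$, and features satisfying $\|\varphi(s)\|\le1$. An observation consists of a state $s$, a reward $R$ and a next state $s'$, with the action drawn from the target policy. Write $\varphi=\varphi(s)$ and $\varphi'=\varphi(s')$. Then $\mathbf A=\varphi(\varphi-\lambda\varphi')^\top$ and $\mathbf b=R\varphi$.

With the TD error $\delta=R+\lambda\theta^\top\varphi'-\theta^\top\varphi$ and $\zeta=\delta\,\varphi^\top v$, recurrence (2) becomes

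$$
\begin{aligned}
\theta&\leftarrow\theta+\beta(\varphi-\lambda\varphi')\,\varphi^\top(w-\zeta v+\gamma\delta\varphi),\\
w&\leftarrow w+\gamma\Big\{\Big(1-\frac\zeta2+\frac{\zeta^2-\gamma\delta^2\|\varphi\|^2}{3}\Big)\delta\varphi-(w-v)\Big\}.
\end{aligned}
$$

Time and memory per step are linear in the number of features.

**On-policy sampling.** Let $s$ have the stationary law, and put $\Sigma_\varphi=\mathbb E[\varphi\varphi^\top]$, assumed positive definite. The Cauchy–Schwarz inequality gives $p^\top Ap\ge(1-\lambda)p^\top\Sigma_\varphi p$, so A3 reduces to $\Gamma\succ0$. This is the condition for the classical GTD(0) limit to be nondegenerate after averaging. Theorems 1 and 3 then apply to independent transitions, and Theorem 4 applies to a uniformly geometrically ergodic trajectory.

**Changing state distributions.** Suppose that $\mathbb E[\varphi'\mid s]=M\varphi$ and $\mathbb E[R\mid s]=\vartheta^\top\varphi$, and that $B_0=\mathrm I-\lambda M^\top$ is invertible. This covers tabular problems. Let the states be drawn independently from an arbitrary sequence of laws fixed in advance, subject only to $\inf_k\lambda_{\min}(\Gamma_k)>0$.

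At $\theta^\star=B_0^{-1}\vartheta$ the TD error is bounded and conditionally centered, so A1 and A2 hold. Moreover $A_k=\Sigma_{\varphi,k}B_0$, and $\Sigma_{\varphi,k}$ dominates a fixed multiple of $\Gamma_k$. Hence A3 holds with $B=B_0/\|B_0\|$. The bound (4) therefore remains valid even if the state distributions never stabilize.

## 6 Conclusion

The fast matrix of GTD can be chosen so that the last iterate has a known Gaussian limit and needs no timescale separation. With a skewness correction in each update, the approximation error is of order $1/n$ up to logarithms. Our proof uses independence, and it reaches Markov noise only through subsampling. It does not cover general martingale noise, and we have not tracked the dependence on the dimension. We leave open whether a recursion of the same cost can attain this rate on an unthinned trajectory, or can improve on $1/n$.

## Appendix A. Invariance of the Gaussian law

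**Proof of Proposition 2.** Part (i) follows from $J^\top=-J$.

For (ii), subtracting the two equations gives $JS=SJ$, and hence $G_0S+SG_0^\top=\Gamma_0$. The lower right block of the last identity is $GS_{22}+S_{22}G^\top=\Gamma$. Since $-G$ is Hurwitz, this determines $S_{22}\succ0$ independently of $A$. Also $S$ commutes with $J^2=-\operatorname{diag}(A^\top A,AA^\top)$, so $S_{22}$ commutes with $AA^\top$ for every invertible $A$. Therefore $S_{22}=s\mathrm I$ for some $s>0$, and $s(G+G^\top)=\Gamma$. ∎

**Proof of Proposition 3.** Put $\eta=\sqrt\gamma$ and $M=\sqrt{\beta/\gamma}\,\mathbf A$, so that $\|M\|\le\sqrt\kappa L$. By enlarging $C$ we may assume that $\eta$ is small.

Let $U=\{z=(x,y):\|z\|\le\log(1/\eta)\}$. On $U$ we have $\|w\|=\eta\|y\|<\gamma^{1/4}\le r_n$, so $v=w$. With $g=\varepsilon-\eta Mx$, the map $F(x,y)=(x',y')$ is given on $U$ by

$$
\begin{aligned}
x'&=x+\eta^2M^\top y+\eta^3M^\top\big(g-(g^\top y)y\big),\\
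y'&=y+\eta g-\tfrac{\eta^2}{2}(g^\top y)g+\tfrac{\eta^3}{3}\big((g^\top y)^2-\|g\|^2\big)g .
\end{aligned}\tag{5}
$$

In this proof, $O_*(\eta^j)$ denotes a quantity bounded on $U$ by $C\eta^j$ times a fixed power of $1+\|z\|$. Introduce the scalars

$$
e=\varepsilon^\top y,\qquad \sigma=\|\varepsilon\|^2,\qquad p=y^\top Mx,\qquad q=\varepsilon^\top Mx .
$$

Expanding (5) in $\eta$ gives

$$
\begin{aligned}
x'-x&=\eta^2M^\top y+\eta^3M^\top(\varepsilon-ey)+O_*(\eta^4),\\
y'-y&=\eta\varepsilon-\eta^2\big(Mx+\tfrac e2\varepsilon\big)+\eta^3\big(\tfrac p2\varepsilon+\tfrac e2Mx+\tfrac{e^2-\sigma}{3}\varepsilon\big)+O_*(\eta^4).
\end{aligned}
$$

The remainders are polynomials in $(z,\eta)$ divisible by $\eta^4$, so their derivatives in $z$ are also $O_*(\eta^4)$. We now compute three quantities, each up to $O_*(\eta^4)$.

*The change of the squared norm.* We have

$$
\begin{aligned}
x^\top(x'-x)&=\eta^2p+\eta^3(q-ep),\\
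y^\top(y'-y)&=\eta e-\eta^2\big(p+\tfrac{e^2}{2}\big)+\eta^3\big(ep+\tfrac{e^3-e\sigma}{3}\big),\\
\tfrac12\|F(z)-z\|^2&=\tfrac{\eta^2}{2}\sigma-\eta^3\big(q+\tfrac{e\sigma}{2}\big).
\end{aligned}
$$

Adding these,

$$
\tfrac12\big(\|F(z)\|^2-\|z\|^2\big)=\eta e+\tfrac{\eta^2}{2}(\sigma-e^2)+\eta^3\big(\tfrac{e^3}{3}-\tfrac{5e\sigma}{6}\big).\tag{6}
$$

*The Jacobian.* Since $\nabla F-\mathrm I=O_*(\eta^2)$, we may replace $\log\det\nabla F$ by $\operatorname{Tr}(\nabla F-\mathrm I)$. Thus

$$
\log\det\nabla F(z)=-\tfrac{\eta^2}{2}\sigma+\eta^3\big(q+\tfrac{2e\sigma}{3}\big).\tag{7}
$$

*The affine factor.* We have $\eta\varepsilon^\top y'=\eta e+\eta^2\sigma-\eta^3(q+e\sigma/2)$. Hence

$$
\log(1+\eta\varepsilon^\top y')=\eta e+\eta^2\big(\sigma-\tfrac{e^2}{2}\big)+\eta^3\big(\tfrac{e^3}{3}-q-\tfrac{3e\sigma}{2}\big).\tag{8}
$$

The right-hand sides of (7) and (8) add up to that of (6). Writing $\phi$ for the density of $\nu$, we obtain

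$$
\phi(F(z))\,(1+\eta\varepsilon^\top y')\det\nabla F(z)=\phi(z)\big(1+O_*(\eta^4)\big),\qquad z\in U.\tag{9}
$$

For small $\eta$, the map $F-\mathrm{id}$ is $1/2$-Lipschitz and bounded by $1$ on $U$. So $F$ is injective on $U$. By the contraction principle, $F(U)$ contains the centered ball of radius $\log(1/\eta)-1$.

Let $\nu_\varepsilon$ be the signed measure with density $\phi(z)(1+\eta\varepsilon^\top y)$. Changing variables and using (9),

$$
\nu_\varepsilon(S\cap F(U))=\mathbb P(Z\in U,\ F(Z)\in S)+O(\eta^4),
$$

uniformly in $S$. Gaussian tail bounds give $\nu(U^c)+|\nu_\varepsilon|(F(U)^c)=O(\eta^4)$, which completes the proof. ∎

## Appendix B. Stability bounds

Put $\omega_k=(\beta_k/\beta_{k+1}-1)+(\gamma_k/\gamma_{k+1}-1)$. Under both schedules the steps are non-increasing, the ratio $\gamma_k/\beta_k$ is non-decreasing, and $\beta_k\le\kappa\gamma_k$. Moreover, as $n\to\infty$,

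$$
\gamma_0\to0,\qquad \beta_0\log n\to0,\qquad \sup_k\omega_k/\beta_k\to0.\tag{10}
$$

Indeed, $\omega_k=0$ under (C) and $\omega_k\le C/(k+k_0)$ under (P). This appendix uses no other property of the step sizes.

Write (2) as $u_{k+1}=u_k+D_kf_k$, where $D_k=\operatorname{diag}(\beta_k\mathrm I,\gamma_k\mathrm I)$. For $u=(p,w)$ define

$$
V_k(u)=\frac{\|p\|^2}{\beta_k}+\frac{\|w\|^2+2h\,w^\top Bp}{\gamma_k}.
$$

The small cross term is the usual device of hypocoercivity (Villani 2009). For $f=(f^\theta,f^w)$ define the bilinear form

$$
\ell_k(u,f)=2\big\{p^\top f^\theta+(w+hBp)^\top f^w+h(\beta_k/\gamma_k)\,w^\top Bf^\theta\big\}.
$$

**Lemma 1.** *There are $h,c>0$, depending only on $L,\mu,\kappa$, such that:*

*(a) $\frac12\|D_k^{-1/2}u\|^2\le V_k(u)\le\frac32\|D_k^{-1/2}u\|^2$, and $V_{k+1}\le(1+3\omega_k)V_k$;*

*(b) $V_k(u+D_kf)\le V_k(u)+\ell_k(u,f)+C\gamma_k\|f\|^2$, and $|\ell_k(u,f)|\le C\|u\|\|f\|$;*

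*(c) if $G=t\Gamma_{k+1}/2+(1-t)\mathrm I$ with $t\in[0,1]$, and $\bar f=(A_{k+1}^\top w,\,-A_{k+1}p-Gw)$, then*

$$
\ell_k(u,\bar f)\le-2c\beta_kV_k(u)-2c\|u\|^2 .
$$

*Proof.* The cross term of $V_k$ is at most $h\sqrt\kappa\,\|D_k^{-1/2}u\|^2$ in absolute value. So the first claim in (a) holds when $h\sqrt\kappa\le1/2$. Then $V_{k+1}(u)-V_k(u)\le\frac32\omega_k\|D_k^{-1/2}u\|^2$, which gives the second. Part (b) follows by expanding the quadratic form.

For (c), note that $\mu'\mathrm I\preceq G\preceq L^2\mathrm I$ with $\mu'=\min(\mu/2,1)$. The terms $\pm w^\top A_{k+1}p$ cancel, and A3 gives

$$
\begin{aligned}
\tfrac12\ell_k(u,\bar f)&\le-\mu'\|w\|^2-h\mu\|p\|^2+hL^2\|p\|\|w\|+h\kappa L\|w\|^2\\
&\le-\Big(\mu'-h\kappa L-\frac{hL^4}{2\mu}\Big)\|w\|^2-\frac{h\mu}{2}\|p\|^2 .
\end{aligned}
$$

Choose $h$ so small that the bracket is at least $\mu'/2$. Since $\beta_kV_k(u)\le\frac32\max(1,\kappa)\|u\|^2$, claim (c) follows for $c$ small enough. ∎

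By (10), we may assume from now on that $3\omega_k\le c\beta_k\le1/2$. In particular,

$$
(1+3\omega_k)(1-2c\beta_k)\le1-c\beta_k.\tag{11}
$$

Let $\mathcal F_k$ be generated by the starting points and the observations up to time $k$.

**Proof of Proposition 4.** Let $\tau$ be the first $k\ge j$ with $\beta_kV_k(u_k)>2L^2$. For $k<\tau$, Lemma 1(a) gives

$$
\|\tilde\theta_k\|\le2L,\qquad (\beta_k/\gamma_k)\|w_k\|\le2L\sqrt\kappa,\qquad \|g_k\|\le C.\tag{12}
$$

Fix such a $k$ and omit the index $k+1$ on $\mathbf A,A,\varepsilon,\Gamma$. We have $v_k=tw_k$ for an $\mathcal F_k$-measurable $t\in[0,1]$, and $\|v_k\|\le r_n$. Also $\|g_kg_k^\top-\varepsilon\varepsilon^\top\|\le C\|\tilde\theta_k\|$. Hence (2) gives

$$
f_k=\bar f_k+f_k^\circ+O(r_n\|u_k\|+\gamma_k),\qquad \|f_k\|\le C(1+\|u_k\|).
$$

Here $\bar f_k$ is as in Lemma 1(c), and

$$
f_k^\circ=\Big((\mathbf A-A)^\top w_k,\ \ \varepsilon-(\mathbf A-A)\tilde\theta_k-\tfrac12(\varepsilon\varepsilon^\top-\Gamma)v_k\Big).
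$$

The variable $M_{k+1}=\ell_k(u_k,f_k^\circ)$ is centered given $\mathcal F_k$. The second block of $f_k^\circ$ is bounded, so (12) yields $|M_{k+1}|\le C\|u_k\|$.

Apply Lemma 1(b) and (c). The error terms add up to at most $C(r_n+\gamma_k)\|u_k\|^2+C\gamma_k$, and $C(r_n+\gamma_k)\le c$ for $n$ large. Together with (11), this gives

$$
V_{k+1}(u_{k+1})\le(1-c\beta_k)V_k(u_k)+C\gamma_k+N_{k+1},\qquad k<\tau,\tag{13}
$$

where $N_{k+1}=(1+3\omega_k)(M_{k+1}-c\|u_k\|^2)\mathbf 1\{k<\tau\}$.

By Hoeffding's lemma there is a constant $s_0>0$ such that $\mathbb E[e^{sN_{k+1}}\mid\mathcal F_k]\le1$ for all $s\in[0,s_0]$. The products $P_{i+1:k}$ are deterministic and lie in $[0,1]$. So for each fixed $k$,

$$
\mathbb P\Big(\sum_{i=j}^{k-1}P_{i+1:k}N_{i+1}>\frac{4\log n}{s_0}\Big)\le n^{-4}.
$$

Since $\gamma_i/\beta_i$ is non-decreasing and $c\sum_iP_{i+1:k}\beta_i\le1$, we also have $\sum_iP_{i+1:k}\gamma_i\le\gamma_k/(c\beta_k)$. Unroll (13) and take a union bound over $k$. With probability at least $1-n^{-3}$,

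$$
V_k(u_k)\le P_{j:k}V_j(u_j)+C(\gamma_k/\beta_k+\log n),\qquad j\le k\le\tau\wedge n .
$$

On this event, $\beta_kV_k(u_k)\le\frac32L^2+C(\gamma_0+\beta_0\log n)\le2L^2$ for $n$ large. Therefore $\tau>n$, and Lemma 1(a) completes the proof. ∎

**Proof of Proposition 5.** On the ball $\|u\|\le r_n$ we have $v=w$, and $f_k$ is a polynomial in $u$. Differentiating (2) shows that its Jacobian there equals $\mathbf H_{k+1}+O(r_n+\gamma_k)$, where

$$
\mathbf H_k=\begin{pmatrix}0&\mathbf A_k^\top\\-\mathbf A_k&-\varepsilon_k\varepsilon_k^\top/2\end{pmatrix}.
$$

Put $\xi_k=u_k-u_k'$, and let $E_k$ be the event that both runs lie in the ball at times $m,\dots,k$. The ball is convex, so on $E_k$,

$$
\xi_{k+1}=\xi_k+D_k\big\{\mathbf H_{k+1}\xi_k+O\big((r_n+\gamma_k)\|\xi_k\|\big)\big\}.
$$

The conditional mean of $\mathbf H_{k+1}\xi_k$ has the form in Lemma 1(c) with $t=1$. For $n$ large, the error terms $C(r_n+\gamma_k)\|\xi_k\|^2$ are absorbed by $-2c\|\xi_k\|^2$. Using (11) and $E_{k+1}\subset E_k$, we obtain

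$$
\mathbb E[V_{k+1}(\xi_{k+1})\mathbf 1_{E_{k+1}}]\le(1-c\beta_k)\,\mathbb E[V_k(\xi_k)\mathbf 1_{E_k}].
$$

Iterate this inequality, and use $V_m(\xi_m)\mathbf 1_{E_m}\le C/\beta_m$ and Lemma 1(a). ∎

## Appendix C. GAR for the last iterate and the average

**Proof of Theorem 1.** Set

$$
C_\star=\frac{30}{c\kappa},\qquad T=\Big\lceil\frac{10\log n}{c\beta_n}\Big\rceil,\qquad m=n-T .
$$

For $n$ large, both schedules give $T\le n/3+1$ and $\beta_n^{-1}\le Cn$. Hence $m\ge n/2$ and $m-1\ge T$. As the steps are non-increasing, $P_{0:m}$, $P_{1:m}$ and $P_{m:n}$ are all at most $n^{-10}$.

Consider three runs of (2) driven by the same observations:

- the actual run $z_k$;
- a run $z_k'$ started at time $m$ from $z_m'\sim\nu$, independent of the data;
- a run $z_k''$ started at time $1$ from $(\theta_0,0)$, which is needed only in Appendix D.

Apply Proposition 4 to each run. For $z'$, first condition on $z_m'$, which satisfies $\|z_m'\|^2\le C\log n$ with probability at least $1-n^{-3}$. With probability at least $1-4n^{-3}$, we get

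$$
\max_{m\le k\le n}\big(\|z_k\|^2\vee\|z_k'\|^2\vee\|z_k''\|^2\big)\le C(\gamma_n/\beta_n+\log n).\tag{14}
$$

On this event, the squared norms of the unnormalized errors are at most $C(\gamma_n^2/\beta_n+\gamma_n\log n)$. This is $o(r_n^2)$, because $\gamma\le n^{-1/2}$ under (C) and $b<2a$ under (P). The right-hand side in Proposition 5 is at most $Cn^{-9}$, so Markov's inequality gives

$$
\mathbb P(\|z_n-z_n'\|>n^{-3})+\mathbb P(\|z_n-z_n''\|>n^{-3})\le Cn^{-3}.\tag{15}
$$

By A1, $(z_k)$ is a Markov chain. Its kernel $K_k$ first applies the map $F$ of Proposition 3 with the observation $X_{k+1}$, and then multiplies by $D_{k+1}^{-1/2}D_k^{1/2}$.

For $k\ge m$ and $n$ large we have $\gamma_k^{1/4}\le r_n$. Average Proposition 3 over $X_{k+1}$ and use $\mathbb E\varepsilon_{k+1}=0$. This shows that the first operation moves $\nu$ by at most $C\gamma_k^2$ in total variation. By Pinsker's inequality, the second moves $\nu$ by at most $C\omega_k$. Thus

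$$
\mathsf d_{\rm tv}(z_n',\nu)\le\sum_{k=m}^{n-1}\mathsf d_{\rm tv}(\nu K_k,\nu)\le\frac{C\log n}{\beta_n}\Big(\gamma_n^2+\max_{k\ge m}\omega_k\Big).\tag{16}
$$

The maximum is zero under (C) and $O(1/n)$ under (P). The theorem follows from (15), (16) and Proposition 1 with $t=n^{-3}$. ∎

**Proof of Theorem 3.** Here $P_{0:n_1}\le\exp(-c\kappa\log^{3/2}n)$. By Proposition 4, with probability tending to one, $\|u_k\|^2\le C\gamma\log n$ for all $n_1\le k\le n$. On this event $v_k=w_k$, and (2) gives

$$
f_k=(0,\varepsilon_{k+1})+\mathbf H_{k+1}u_k+O(\gamma\log n).
$$

Sum this identity over $n_1\le k<n$. The left-hand side telescopes to $D_0^{-1}(u_n-u_{n_1})=O(\sqrt{n/\log n})$. The remainders add up to $O(\log^3n)$. The martingale

$$
\sum_{k=n_1}^{n-1}(\mathbf H_{k+1}-\mathbb E\mathbf H_{k+1})u_k\mathbf 1\{\|u_k\|^2\le C\gamma\log n\}
$$

has second moment $O(\log^3n)$. Writing bars for averages over this range, we obtain

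$$
A^\top\bar w=o_{\mathbb P}(n^{-1/2}),\qquad A(\bar\theta_n-\theta^\star)+\tfrac12\Gamma\bar w=\bar\varepsilon+o_{\mathbb P}(n^{-1/2}).
$$

Multiplying the second relation by $A^\top\Gamma^{-1}$ and using the first gives

$$
A^\top\Gamma^{-1}A(\bar\theta_n-\theta^\star)=A^\top\Gamma^{-1}\bar\varepsilon+o_{\mathbb P}(n^{-1/2}).
$$

Since $n_1=o(n)$, the central limit theorem for $\bar\varepsilon$ completes the proof. ∎

## Appendix D. Lower bounds

**Proof of Theorem 2(i).** Write $z_k=(x_k,y_k)$. We show that a truncated second moment of $x_n$ equals $1+\gamma+o(\gamma)$.

Take $M=1$ in (5), and put $\Delta x=x'-x$ and $\Delta y=y'-y$. Average over $\varepsilon=\pm1$. Odd powers of $\eta$ vanish, because (5) is invariant under $(\eta,\varepsilon)\mapsto(-\eta,-\varepsilon)$. Up to polynomials divisible by $\gamma^3$,

$$
\begin{aligned}
\mathbb E\Delta x&=\gamma y+\gamma^2x(y^2-1),\\
\mathbb E\Delta y&=-\gamma(x+y/2)-\gamma^2\big(x^2y/2+x(y^2-1)\big),\\
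\mathbb E(\Delta x)^2&=\gamma^2y^2,\\
\mathbb E\Delta x\Delta y&=\gamma^2(1-xy-3y^2/2),\\
\mathbb E(\Delta y)^2&=\gamma+\gamma^2\big((x+y/2)^2+2xy+2(y^2-1)/3\big).
\end{aligned}
$$

For $W(z)=\frac54x^2+xy+y^2$ it follows, to the same accuracy, that

$$
\mathbb EW(F(z))-W(z)=\gamma(1-x^2)+\gamma^2Q(z).\tag{17}
$$

Here $Q$ is a polynomial. The five lines above contribute, in order, $\nu(Q)=0-1+\frac54-\frac12+\frac54=1$.

Let $\Lambda=C\log n$ bound the right-hand side of (14). Let $\chi:\mathbb R^2\to[0,1]$ be $1$-Lipschitz, equal to $1$ for $\|z\|\le\sqrt\Lambda+1$ and to $0$ for $\|z\|\ge\sqrt\Lambda+2$. For a fixed polynomial $p$, the supremum and the Lipschitz constant of $p\chi$ are bounded by powers of $\log n$. The variable $z_n''$ has the law of $z_{n-1}$. Therefore (15) and (16) imply

$$
\mathbb E(p\chi)(z_n)-\mathbb E(p\chi)(z_{n-1})=o(\gamma^2),\qquad \mathbb E(p\chi)(z_n)\to\nu(p).\tag{18}
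$$

Outside an event of probability $O(n^{-3})$ we have $\|z_{n-1}\|^2\le\Lambda$. In that case the last step is given by (5) and has length at most $1$. So (17) and (18) yield

$$
o(\gamma^2)=\mathbb E(W\chi)(z_n)-\mathbb E(W\chi)(z_{n-1})=\gamma\,\mathbb E[(1-x_n^2)\chi(z_n)]+\gamma^2+o(\gamma^2).
$$

Using (14) once more, we get $\mathbb E\min(x_n^2,\Lambda)=1+\gamma+o(\gamma)$. For $Z\sim\mathcal N(0,1)$ we have $\mathbb E\min(Z^2,\Lambda)\le1$. Hence

$$
\gamma+o(\gamma)\le\int_0^\Lambda\big\{\mathbb P(x_n^2>t)-\mathbb P(Z^2>t)\big\}\,\mathrm dt\le\Lambda\,\rho^{\rm Conv}(x_n,Z).\qquad∎
$$

**Proof of Theorem 2(ii).** Put $p_k=A\tilde\theta_k$, $q_k=w_k+2p_k$ and $\beta_k'=A^2\beta_k$. Recurrence (1) with $\mathbf G_k=1$ becomes

$$
\begin{aligned}
p_{k+1}&=(1-2\beta_k')p_k+\beta_k'q_k,\\
q_{k+1}&=(\gamma_k-4\beta_k')p_k+(1-\gamma_k+2\beta_k')q_k+\gamma_k\varepsilon_{k+1}.
\end{aligned}
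$$

All coefficients are nonnegative. Hence $\tilde\theta_n$ is a combination of $\varepsilon_1,\dots,\varepsilon_n$ with deterministic nonnegative weights. If all weights vanish, the distance equals $1$. Otherwise $\tilde\theta_n$ is a positive multiple of $Y=\sum_ka_k\varepsilon_k$, where $a_k\ge0$ and $\sum_ka_k^2=1$. In particular, $n^{-1/2}\le\sum_ka_k^3\le1$.

We finish with the Fourier argument of Butyrin et al. (2026, Proposition 2.3). Near zero,

$$
\log\mathbb Ee^{\mathrm it\varepsilon_1}=-t^2\,\mathbb E\varepsilon_1^2/2-\mathrm it^3\,\mathbb E\varepsilon_1^3/6+O(t^4).
$$

So there are $t_0,c'>0$, depending only on the law of $\varepsilon_1$, such that

$$
\mathbb E\sin(tY)\le-c'\sum_ka_k^3\le-c'n^{-1/2},\qquad t\in[t_0/2,t_0].
$$

Take a smooth probability density $\psi$ supported in this interval, and set $\Psi(x)=\int\psi(t)\sin(tx)\,\mathrm dt$. This is an odd Schwartz function, so $\mathbb E\Psi(\sigma Z)=0$ for $Z\sim\mathcal N(0,1)$. Integration by parts gives, for every $\sigma>0$,

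$$
c'n^{-1/2}\le|\mathbb E\Psi(Y)-\mathbb E\Psi(\sigma Z)|\le\|\Psi'\|_{L^1}\,\rho^{\rm Conv}(Y,\sigma Z).\qquad∎
$$
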